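\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{F_{\mathrm{low}}}

\begin{document}
\title{The Logarithm in the Convergence Rates of SGD and AdaGrad is Necessary, Even for a Fixed Problem in Three Dimensions}
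\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number of iterations $T$ is not known in advance, stochastic gradient descent (SGD) is commonly run with learning rates of order $1/\sqrt{t}$, either prescribed or generated by AdaGrad. For smooth nonconvex objectives, the resulting bounds on the squared gradient norm are $\bigO(\log T/\sqrt{T})$, a logarithmic factor worse than for a learning rate tuned to $T$.
In this paper, we prove that this factor cannot be removed. For each of SGD, AdaGrad-Norm and coordinate-wise AdaGrad, with or without momentum, we construct a single objective of three variables, with additive two-point noise, on which the rate $\log T/\sqrt T$ is attained for infinitely many $T$ with high probability. The objective is a ratchet that turns gradient noise into an unbounded increase of the loss. We also characterize the dimension-free rates that SGD can achieve with any other predetermined learning rate sequence.
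\end{abstract}

\section{Introduction} \label{sec_introduction}
Stochastic gradient methods are the standard tool for training nonconvex models, and their progress is usually measured by the smallest squared gradient norm among the first $T$ iterates. If $T$ is known, SGD with a constant learning rate of order $1/\sqrt T$ makes this quantity $\bigO(1/\sqrt T)$ \cite{ghadimi}, and no algorithm does better in high dimensions \cite{arjevani}.

Often the horizon $T$ is not known, and a run should be useful whenever it is stopped. The classical remedy is the learning rate $\eta/\sqrt t$ at iteration $t$. AdaGrad \cite{duchi,mcmahan} and its scalar version AdaGrad-Norm produce a similar decay from the observed gradients. For all of these methods the known rate is $\bigO(\log T/\sqrt T)$. The logarithm arises because the analysis lets the noise raise the loss by order $1/t$ at iteration $t$, and then adds up these increases. This looks wasteful. For it to be accurate, a descent method with vanishing steps would have to keep climbing, driven only by noise of mean zero.

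In this paper, we show that such climbing does occur, on a fixed problem in $\R^3$ whose noise is a fixed vector multiplied by a random sign. It follows that $\log T/\sqrt T$ is the true worst-case rate of these methods in every dimension $d\geq3$, and that it cannot be improved even by an asymptotic bound whose constants depend arbitrarily on the problem.

\paragraph{Related Work}
The $\bigO(\log T/\sqrt T)$ rate follows from \cite{ghadimi} for SGD. It is proved in \cite{ward} for AdaGrad-Norm, and in \cite{chen,defossez} for coordinate-wise methods with momentum. Later analyses such as \cite{faw,attia} weaken the assumptions and still contain logarithmic factors. Under the more general expected smoothness condition, SGD is analyzed with a weighted telescoping sum in \cite{khaled}, and this technique is extended to decreasing learning rates in \cite{roberts}.

Lower bounds for all algorithms, such as \cite{arjevani}, cannot produce the logarithm, because restarting SGD from its initial point with doubling horizons removes it. The AdaGrad lower bounds of \cite{jiang} leave a logarithmic gap. The closest work to ours is that of Drori and Shamir \cite{drori}, who prove an $\Omega(1/\sqrt T)$ bound for SGD with general learning rates by placing the noise of each iteration in a new coordinate. A construction of their type does yield a logarithm for plain SGD (see Section~\ref{sec_rates}). However, its objective changes with $T$ and its dimension grows linearly in $T$. It therefore gives no information on a fixed problem or a fixed dimension. It also cannot show tightness for coordinate-wise AdaGrad, whose upper bounds grow with the dimension.

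For convex problems, the cost of not knowing the horizon has recently been studied for the last iterate \cite{kornowski,li}. In particular, the summability condition in our Corollary~\ref{cor_frontier} also characterizes the time-uniform, high-probability rates of SGD on smooth convex objectives \cite{li}.

The mechanism behind our construction comes from statistical physics. Feynman's ratchet lifts a weight when its two parts have different temperatures \cite[Chapter 46]{feynman}, and switching between two shifted asymmetric potentials produces directed motion \cite{chauwin}; see \cite{reimann} for a survey. That anisotropic noise can sustain currents in continuous-time models of SGD is observed in \cite{chaudhari}.

\paragraph{Contributions}
Our main result (Theorem~\ref{thm_main}) applies to SGD, AdaGrad-Norm and AdaGrad, with any fixed hyperparameters and momentum. Let $r_t$ be any non-increasing sequence for which $\sum_{t\leq T}r_t/\sqrt t$ is at most a small multiple of $\log T$. We construct one problem in $\R^3$ on which, with high probability, the smallest squared gradient norm is at least $r_T$ for all large $T$. For plain SGD with $\eta\leq1/L$, our condition on $r_t$ is necessary up to an absolute constant. As a consequence we obtain an $\Omega(\log T/\sqrt T)$ lower bound (Corollary~\ref{cor_log}). To our knowledge, this is the first such bound for a fixed problem, for a fixed dimension, or for coordinate-wise AdaGrad with the dimension held fixed.

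We complement this with a dimension-free result for all predetermined learning rates. For non-decreasing $\ell$, some sequence gives SGD the rate $\bigO(\ell(T)/\sqrt T)$ if and only if $\sum_j\ell(2^j)^{-2}<\infty$. Under expected smoothness, the choice $\eta/\sqrt t$ loses a power of $T$ and not just a logarithm.

\paragraph{Structure}
Section~\ref{sec_model} sets out the problem, the algorithms and the known upper bounds. The three-dimensional lower bound is proved in Section~\ref{sec_lower}. General learning rates are treated in Section~\ref{sec_rates}, and Section~\ref{sec_conclusion} lists some remaining questions.

\paragraph{Notation}
The Euclidean norm is written $\|\cdot\|$. Squares, square roots, products and quotients of vectors are taken component-wise. A constant is \emph{absolute} if it depends on no parameter of the problem or the algorithm.

\section{Problem \& Horizon-Free Methods} \label{sec_model}

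\subsection{Model Problem}
We seek a stationary point of $F:\R^d\to\R$, starting from $w_1\in\R^d$. At iteration $t$ we receive a stochastic gradient $g_t$, whose distribution given the past depends only on the current iterate $w_t$. The constants $L,\Delta,\sigma>0$ and $A\geq0$ are fixed throughout.

\begin{assumption} \label{ass_smooth}
The gradient $\grad F$ is $L$-Lipschitz continuous, and $F(w_1)-\Flow\leq\Delta$, where $\Flow:=\inf F$.
\end{assumption}

\begin{assumption} \label{ass_noise}
For all $t$, we have $\E[g_t\,|\,w_t]=\grad F(w_t)$ and
\begin{equation}
\E[\|g_t-\grad F(w_t)\|^2\,|\,w_t]\leq 2A(F(w_t)-\Flow)+\sigma^2 .
\end{equation}
\end{assumption}

The case $A=0$ is the usual bounded variance condition, and $A>0$ is a form of expected smoothness \cite{khaled}. Our main lower bound uses only the following much smaller class.

\begin{definition}[Two-Point Problem]
A \emph{two-point problem} consists of a function $F:\R^3\to\R$ satisfying Assumption~\ref{ass_smooth} and $\|\grad F\|\leq\sigma$, together with the stochastic gradients
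\begin{equation}
g_t=\grad F(w_t)+\sigma\xi_te,\qquad e:=(1,1,1)/\sqrt3,
\end{equation}
where $\xi_1,\xi_2,\ldots$ are independent and uniform on $\{-1,1\}$.
\end{definition}

Thus we sample one of the two smooth functions $F(w)\pm\sigma\langle e,w\rangle$. Assumption~\ref{ass_noise} holds with $A=0$, and $\|g_t\|\leq2\sigma$. We let $\cF_t$ be the $\sigma$-algebra generated by $\xi_1,\ldots,\xi_{t-1}$.

\subsection{Algorithms}
The methods we study are collected in Algorithm~\ref{alg_main}.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\State \textbf{Input:} $w_1\in\R^d$, scale $\eta>0$, momentum $\beta\in[0,1)$, offset $b_0>0$. Set $\bar g_0=0$.
\For{$t=1,2,\ldots$}
\State Receive $g_t$ and set $\bar g_t=\beta\bar g_{t-1}+(1-\beta)g_t$.
\State Set $b_t=t$ (SGD), $b_t=b_{t-1}+\|g_t\|^2$ (AdaGrad-Norm), or $b_t=b_{t-1}+g_t^2$ (AdaGrad).
\State Set $w_{t+1}=w_t-\eta\,\bar g_t/\sqrt{b_t}$.
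\EndFor
\end{algorithmic}
\caption{SGD, AdaGrad-Norm and AdaGrad, with momentum}
\label{alg_main}
\end{algorithm}

On a two-point problem with small gradients, each method has learning rate close to $a/\sqrt t$, where
\begin{equation} \label{eq_a}
a:=\eta\ \text{ (SGD)},\qquad a:=\eta/\sigma\ \text{ (AdaGrad-Norm)},\qquad a:=\sqrt3\,\eta/\sigma\ \text{ (AdaGrad)}.
\end{equation}

\subsection{Existing Convergence Theory} \label{sec_existing}
Suppose that Assumptions~\ref{ass_smooth} and \ref{ass_noise} hold with $A=0$. For SGD with $\beta=0$ and $\eta\leq1/L$, the argument of \cite{ghadimi} gives
\begin{equation} \label{eq_descent}
\sum_{t=1}^T\frac{\E[\|\grad F(w_t)\|^2]}{\sqrt t}\leq\frac{2\Delta}{\eta}+L\eta\sigma^2(1+\log T),
\end{equation}
and so $\min_{t\leq T}\|\grad F(w_t)\|^2=\bigO(\log T/\sqrt T)$ in expectation. If the stochastic gradients are bounded and $d$ is fixed, the same rate holds with any fixed probability for AdaGrad-Norm \cite{ward}, and in expectation for AdaGrad with or without momentum \cite{defossez} and for SGD with momentum \cite{chen}.

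If we instead divide the one-step inequality behind \eqref{eq_descent} by the learning rate before summing, we get
\begin{equation}
\frac1T\sum_{t=1}^T\E[\|\grad F(w_t)\|^2]\leq\frac{2}{\sqrt T}\left(\frac{\max_{t\leq T}\E[F(w_t)-\Flow]}{\eta}+L\eta\sigma^2\right).
\end{equation}
Hence there is no logarithm on any problem where the expected loss stays bounded. A matching example must make the loss grow.

\section{New Lower Bound} \label{sec_lower}
We use orthogonal coordinates $(x,y,z)$ in which the noise acts only on $y$. The variable $x$ moves along a row of teeth, each slightly higher than the last. The value of $y$ decides whether the even or the odd teeth can be crossed by descending in $x$. Between any two teeth there is a short interval, which we call a \emph{valve}, where $x$ is pushed forward for every value of $y$. So the fluctuations of $y$ let $x$ advance, and $x$ never returns through a valve. We shrink the teeth to keep pace with the learning rate, and the $j$th tooth gains height of order $1/j$. The variable $z$ uses up the accumulated height on a long slope, which keeps the gradient large.

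We need four lemmas. The first shows that every version of Algorithm~\ref{alg_main} is a small perturbation of plain SGD.

\begin{lemma} \label{lem_reduction}
Let $\delta\in(0,1)$, and let $h_t\in\R^3$ be $\cF_t$-measurable with $\|h_t\|\leq t^{-1/5}$. Run Algorithm~\ref{alg_main} with $g_t=h_t+\sigma\xi_te$, and define $p_t$ by $p_1=0$ and
\begin{equation}
w_{t+1}=w_t-\frac{a}{\sqrt t}\,g_t+a\sigma(p_{t+1}-p_t).
\end{equation}
Then with probability at least $1-\delta/2$, for all $1\leq s\leq t$,
\begin{equation} \label{eq_p}
\|p_t-p_s\|\leq C_1\Big(s^{-1/2}+\sum_{k=s}^{t-1}k^{-9/10}\Big),\qquad
\|p_t\|+\Big|\sum_{k<t}\frac{\xi_k}{\sqrt k}\Big|\leq C_1t^{1/10},
\end{equation}
where $C_1$ depends only on $\delta,\sigma,\eta,\beta$ and $b_0$.
\end{lemma}
\begin{proof}
We have $\sum_{k\leq t}\|h_k\|^2\leq2t^{3/5}$. By Azuma's inequality, a given component of $\sum_{k\leq t}\xi_kh_k$ exceeds $Ct^{3/5}$ in absolute value with probability at most $2\exp(-C^2t^{3/5}/4)$. Similarly, $|\sum_{k<t}\xi_k/\sqrt k|>Ct^{1/10}$ with probability at most $2\exp(-C^2t^{1/5}/(2+2\log t))$. For $C$ large, with probability at least $1-\delta/2$ none of these events occurs for any $t$. We work on this event.

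Expanding the squares gives $b_t=\sigma^2t+\bigO(t^{3/5})$ for AdaGrad-Norm, and $b_t=\sigma^2t/3+\bigO(t^{3/5})$ in each component for AdaGrad. In both cases $b_t\geq b_0>0$. So for all three methods, $\eta/\sqrt{b_t}=a/\sqrt t+\bigO(t^{-9/10})$. Since $g_t-\bar g_t=\frac{\beta}{1-\beta}(\bar g_t-\bar g_{t-1})$,
\begin{equation}
a\sigma(p_{t+1}-p_t)=\frac{a\beta}{1-\beta}\cdot\frac{\bar g_t-\bar g_{t-1}}{\sqrt t}+\Big(\frac a{\sqrt t}-\frac\eta{\sqrt{b_t}}\Big)\bar g_t .
\end{equation}
As $\|\bar g_t\|\leq1+\sigma$, the second term is $\bigO(t^{-9/10})$. By summation by parts, the first term sums to $\bigO(s^{-1/2})$ over any range of indices starting at $s$. This proves the first bound in \eqref{eq_p}, and taking $s=1$ gives the second.
\end{proof}

Given $\mu>0$, we define normalized learning rates, their partial sums, and a sequence of indices by
\begin{equation}
\gamma_t:=\frac\mu{\sqrt t},\qquad\tau_t:=\sum_{s<t}\gamma_s,\qquad n_m:=\min\{t:\tau_t\geq10m\}.
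\end{equation}
Then $\tau_t\sim2\mu\sqrt t$, $n_m\sim(5m/\mu)^2$ and $\tau_{n_m}=10m+o(1)$. We call the iterations $n_m\leq t<n_{m+1}$ \emph{window $m$}, and let $I_m$ be the set of those with $\tau_t\geq\tau_{n_m}+1$. For $t$ in window $m$, put
\begin{equation}
B_t:=-\sqrt{5m}\sum_{s=n_m}^{t-1}\frac{\xi_s}{\sqrt s}.
\end{equation}

\begin{lemma} \label{lem_walk}
There is an absolute constant $q\in(0,1)$ such that, for all $m$ sufficiently large (depending only on $\mu$) and all $\lambda\in[-\pi,\pi]$,
\begin{equation}
\Prob\big(|B_t-\lambda|\leq0.1\text{ for all }t\in I_m\big)\geq q.
\end{equation}
\end{lemma}
\begin{proof}
The increments of $B_t$ are independent, centered and uniformly $o(1)$ as $m\to\infty$. The increment with index $s$ has variance $5m/s=(1+o(1))\gamma_s$, uniformly over the window. By the functional central limit theorem for triangular arrays, $B_t$, viewed as a function of $\tau_t-\tau_{n_m}$, converges in distribution to a standard Brownian motion on $[0,10]$. For each of the finitely many $\lambda'\in\frac1{20}\mathbb Z\cap[-4,4]$, this Brownian motion stays in $(\lambda'-0.05,\lambda'+0.05)$ throughout $[1,10]$ with positive probability. Let $2q$ be the least of these probabilities. The events are open, so the portmanteau theorem gives the result, on taking $\lambda'$ nearest to $\lambda$.
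\end{proof}

We now define the ratchet. Fix the absolute constants $N:=40/q$ and $\kappa:=1/(8N^5)$. Also fix a smooth, compactly supported function $\chi$ with $\chi(s)=s$ on $[-1,1]$, and a smooth function $\omega$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Given $x_*\geq4$, let $R(x,y):=0$ for $x\leq0$, and for $x>0$ let
\begin{gather}
u:=N^5x^2,\qquad v:=N^3x^2\chi(y/x),\\
R(x,y):=\frac{\omega(x/x_*)}{4N^5}\left(2\log\frac x{x_*}+\frac{\sin2u+4\sin u\sin v}{u}\right). \label{eq_R}
\end{gather}
The valves are located at $u=U_j:=(j+\frac12)\pi$ for integers $j$. The quantity $f:=-2N^5x\,\partial_xR$ is the speed of $u$ under gradient flow.

\begin{lemma} \label{lem_ratchet}
The function $R$ is smooth, with $\|\grad R\|\leq C_R/\max(x,x_*)$ and $\|\grad^2R\|\leq C_R$ for an absolute constant $C_R$. In the region where $x\geq x_*/2$ and $|y|\leq x$, we have $v=N^3xy$ and
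\begin{equation} \label{eq_forces}
|f|\leq8,\qquad|\partial_xR|\leq\frac4{N^5x},\qquad|\partial_yR|\leq\frac1{N^7x}.
\end{equation}
In this region we also have $f\geq0.4$ whenever, for some integer $j$, either
\begin{enumerate}
\item[(i)] $|u-U_j|\leq0.1$, or
\item[(ii)] $U_j\leq u\leq U_{j+1}$ and $(-1)^j\sin v\geq0.9$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Omega:=\sin2u+4\sin u\sin v$. The function $R$ vanishes unless $x\geq x_*/4\geq1$. There $u$ and $v$ have gradients $\bigO(x)$ and Hessians $\bigO(1)$, because $\chi$ has compact support. Hence $\Omega/u$ and $\log(x/x_*)$ have gradients $\bigO(1/x)$ and Hessians $\bigO(1)$. Both are bounded where $\omega(x/x_*)$ is not locally constant. This proves the global bounds.

In the stated region $\omega(x/x_*)=1$ and $v=N^3xy$, and differentiation gives
\begin{equation}
f=1-4\cos u\,(\cos u+\sin v)+\frac\Omega u-\frac{2y\sin u\cos v}{N^2x},\qquad
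\partial_yR=\frac{\sin u\cos v}{N^7x}.
\end{equation}
The last two terms of $f$ have total size at most $5/N^5+2/N^2<0.1$, and \eqref{eq_forces} follows. Let $c:=|\cos u|$. In case (i), $c\leq0.1$ and so $4\cos u\,(\cos u+\sin v)\leq0.44$. In case (ii), $(-1)^j\cos u\leq0$, and the same expression is at most $4c(c-0.9)\leq0.4$. In both cases $f\geq0.4$.
\end{proof}

The last lemma provides the slope for the variable $z$.

\begin{lemma} \label{lem_slope}
Let $\bar r_t$ be non-increasing, with $t\bar r_t$ non-decreasing and $\bar r_t\geq\kappa/(8\mu\sqrt t)$. For a positive integer $t_1\geq\mu^{-2}$, put $\eps_t:=(\bar r_{\max(t,t_1)})^{1/2}$ and $\bar z_t:=\sum_{s<t}\gamma_s\eps_s$. Then there is a non-increasing function $\eps:\R\to(0,\eps_1]$ with $\eps(\bar z_t)=\eps_t$ for all $t$, such that $\eps$ is $\min(1,1/\mu)$-Lipschitz and $1/\eps$ is $(12/\kappa)$-Lipschitz. Moreover, $D(z):=-\int_0^z\eps$ satisfies
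\begin{equation} \label{eq_D}
D(z)\geq-\sum_{s<t}\gamma_s\eps_s^2-\eps_t|z-\bar z_t|\qquad\text{for all $z$ and $t$.}
\end{equation}
\end{lemma}
\begin{proof}
The lower bound on $\bar r_t$ gives $\bar z_t\to\infty$. Let $\eps$ interpolate the values $\eps(\bar z_t)=\eps_t$ linearly, with $\eps=\eps_1$ on $(-\infty,0]$. It is constant to the left of $\bar z_{t_1}$. For $s\geq t_1$ we have $\eps_{s+1}/\eps_s\geq\sqrt{s/(s+1)}\geq1-1/s$. So on $[\bar z_s,\bar z_{s+1}]$,
\begin{equation}
|\eps'|=\frac{\eps_s-\eps_{s+1}}{\gamma_s\eps_s}\leq\frac1{\mu\sqrt s},\qquad
\frac{|\eps'|}{\eps^2}\leq\frac{8\sqrt{s+1}}{\kappa\sqrt s}\leq\frac{12}\kappa .
\end{equation}
Finally, $D(\bar z_t)\geq-\sum_{s<t}\gamma_s\eps_s^2$ by monotonicity of $\eps$, and \eqref{eq_D} follows since $D$ is convex with $D'(\bar z_t)=-\eps_t$.
\end{proof}

Combining the ratchet with the slope gives the main theorem.

\begin{theorem} \label{thm_main}
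There is an absolute constant $c_0>0$ with the following property. Fix any version of Algorithm~\ref{alg_main} in dimension three and its inputs, let $a$ be as in \eqref{eq_a}, and let $\delta\in(0,1)$. Suppose that $r_t>0$ is non-increasing and
\begin{equation} \label{eq_budget}
\sum_{t=1}^T\frac{r_t}{\sqrt t}\leq c_0La\sigma^2\log T\qquad\text{for all sufficiently large $T$.}
\end{equation}
Then there are a two-point problem and an integer $T_*$ such that, with probability at least $1-\delta$, simultaneously for all $T\geq T_*$,
\begin{equation} \label{eq_main}
\min_{1\leq t\leq T}\|\grad F(w_t)\|^2\geq r_T\qquad\text{and}\qquad F(w_T)\geq F(w_1)+c_0La^2\sigma^2\log T.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the objective.} Define
\begin{equation}
C_0:=C_R+2,\quad c_0:=\frac\kappa{48C_0},\quad\mu:=\frac{La}{C_0},\quad\Delta':=\frac\Delta{\mu a\sigma^2},\quad\rho:=\min(\tfrac12,\Delta').
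\end{equation}
We use two integer parameters. First $m_0$ is chosen large, and then $t_1$ is chosen large depending on $m_0$. Implied constants never depend on $m_0$ or $t_1$. Let $u_*:=1000m_0/\rho$ and $x_*:=(u_*/N^5)^{1/2}$, which determines $R$. Apply Lemma~\ref{lem_slope} to
\begin{equation}
\bar r_t:=\frac4{\mu^2\sigma^2t}\sum_{s=1}^tr_s+\frac\kappa{8\mu\sqrt t},
\end{equation}
which satisfies its hypotheses and has $\bar r_t\geq4r_t/(\mu\sigma)^2$. Since $\sum_{t\geq s}t^{-3/2}\leq3/\sqrt s$, condition \eqref{eq_budget} gives, for all large $T$,
\begin{equation} \label{eq_spend}
\sum_{t\leq T}\gamma_t\eps_t^2\leq\sum_{t\leq T}\gamma_t\bar r_t\leq12c_0C_0\log T+\frac\kappa8(1+\log T)\leq\frac\kappa2\log T.
\end{equation}
By monotonicity $\bar r_T=\bigO(\log T/\sqrt T)$, and so
\begin{equation} \label{eq_eps_small}
\sup_{t\geq1}t^{1/5}\eps_t\to0\qquad\text{as }t_1\to\infty .
\end{equation}

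Let $\psi$ be the $C^1$ function with $\psi(s)=s$ for $s\geq-\Delta'/2$, whose derivative vanishes on $(-\infty,-\Delta']$ and is linear on $[-\Delta',-\Delta'/2]$. Then $\psi\geq-3\Delta'/4$. Complete $e$ to an orthonormal basis $(e',e,e'')$, introduce coordinates by $w=w_1+a\sigma\big((x-x_*)e'+ye+ze''\big)$, and set
\begin{equation}
H(x,y,z):=R(x,y)+D(z),\qquad F(w):=\mu a\sigma^2\,\psi(H(x,y,z)).
\end{equation}
In this basis $\grad F=\mu\sigma\psi'(H)\grad H$. We have $\sup\|\grad H\|\leq C_R/x_*+\eps_1$, which is as small as we wish. So $\|\grad F\|\leq\sigma$, and the Lipschitz constant of $\grad F$ is at most
\begin{equation}
\frac\mu a\Big(C_R+1+\frac2{\Delta'}\sup\|\grad H\|^2\Big)\leq\frac{\mu C_0}a=L.
\end{equation}
Also $|H(x_*,0,0)|\leq1/u_*\leq\Delta'/4$, which gives $F(w_1)-\Flow\leq\Delta$. Thus $F$ defines a two-point problem.

\emph{Step 2: three sufficient conditions.} Write $x_t,y_t,z_t,u_t,v_t,f_t,H_t$ for the values at $w_t$, and consider the conditions
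\begin{equation} \label{eq_conditions}
\begin{gathered}
\text{(a)}\ \ x_t\geq(1-\rho)x_*\ \text{ and }\ u_t\geq\frac{\tau_t}{2N},\\
\text{(b)}\ \ |y_t|\leq x_t,\qquad\quad\text{(c)}\ \ |z_t-\bar z_t|\leq2C_1t^{1/10},
\end{gathered}
\end{equation}
with $C_1$ from Lemma~\ref{lem_reduction}. They hold for $t=1$. Let $\zeta\leq\infty$ be the first $t$ at which one of them fails. Note that (a) implies
\begin{equation} \label{eq_x_lower}
x_t\geq\max(x_*/2,\ c\,t^{1/4})
\end{equation}
for a constant $c>0$ independent of $m_0$ and $t_1$.

Let $t<\zeta$. By \eqref{eq_R}, $R(x_t,y_t)\geq4\kappa\log(x_t/x_*)-10\kappa/u_t$. Using (a) and $\log(1-\rho)\geq-2\rho$, this is at least $-\Delta'/8$. By \eqref{eq_x_lower}, it is also at least $\kappa\log t-C_2$, where $C_2$ depends on $m_0$ but not on $t_1$. Together with \eqref{eq_D}, \eqref{eq_eps_small} and (c), we get
\begin{equation} \label{eq_H}
H_t\geq\max\Big(-\frac{\Delta'}8,\ \kappa\log t-C_2\Big)-\sum_{s<t}\gamma_s\eps_s^2-\frac{\Delta'}8 .
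\end{equation}
By \eqref{eq_spend}, there is $t_2$, independent of $t_1$, such that the right-hand side is at least $(\kappa/4)\log t$ for $t\geq t_2$. For $t<t_2$, the sum in \eqref{eq_H} is at most $\Delta'/4$ once $t_1$ is large. In both cases $H_t\geq-\Delta'/2$, and therefore
\begin{equation} \label{eq_gradient}
\grad F(w_t)=\mu\sigma\big(\partial_xR(x_t,y_t),\ \partial_yR(x_t,y_t),\ -\eps(z_t)\big).
\end{equation}
Next, Lemma~\ref{lem_slope} and (c) give $|\eps_t/\eps(z_t)-1|\leq24C_1t^{1/10}\eps_t/\kappa$. By \eqref{eq_eps_small}, it follows that $\eps_t/2\leq\eps(z_t)\leq2\eps_t$. With Lemma~\ref{lem_ratchet}, \eqref{eq_eps_small} and \eqref{eq_x_lower}, this yields
\begin{equation} \label{eq_sandwich}
r_{\max(t,t_1)}\leq\|\grad F(w_t)\|^2\leq t^{-2/5}\qquad\text{for all }t<\zeta .
\end{equation}
If $\zeta=\infty$, then \eqref{eq_sandwich} gives the first claim in \eqref{eq_main} for $T\geq t_1$. The second claim holds for large $T$ because $F(w_T)\geq\mu a\sigma^2(\kappa/4)\log T=12c_0La^2\sigma^2\log T$ for $T\geq t_2$. It remains to show that $\Prob(\zeta=\infty)\geq1-\delta$.

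\emph{Step 3: a good event.} Let $h_t:=\grad F(w_t)$ for $t<\zeta$ and $h_t:=0$ otherwise. By \eqref{eq_sandwich}, Lemma~\ref{lem_reduction} applies, and the iterates in that lemma agree with ours for $t\leq\zeta$. Writing $p_t=(p^x_t,p^y_t,p^z_t)$ in our basis and using \eqref{eq_gradient}, for $t<\zeta$ we have
\begin{equation} \label{eq_dynamics}
\begin{aligned}
x_{t+1}&=x_t-\gamma_t\partial_xR(x_t,y_t)+p^x_{t+1}-p^x_t,\\
y_{t+1}&=y_t-\gamma_t\partial_yR(x_t,y_t)-\xi_t/\sqrt t+p^y_{t+1}-p^y_t,\\
z_{t+1}&=z_t+\gamma_t\eps(z_t)+p^z_{t+1}-p^z_t.
\end{aligned}
\end{equation}

For $m\geq m_0$ with $n_m<\zeta$, let $J_m$ be the integer with $U_{J_m}\leq u_{n_m}<U_{J_m+1}$, and let
\begin{equation}
\theta_m:=\frac{N^3x_{n_m}}{\sqrt{5m}}=\sqrt{\frac{Nu_{n_m}}{5m}}.
\end{equation}
If $\theta_m\in[1,3]$, let $\lambda_m$ be the smallest number in $[-\pi,\pi]$ such that
\begin{equation} \label{eq_target}
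\sin(v_{n_m}+\theta_m\lambda_m)=(-1)^{J_m}.
\end{equation}
In all other cases, including $n_m\geq\zeta$, let $\lambda_m:=0$. Define $\cE_m$ as the event that $|B_t-\lambda_m|\leq0.1$ for all $t\in I_m$. Then $\lambda_m$ is $\cF_{n_m}$-measurable, $\cE_m\in\cF_{n_{m+1}}$, and $\Prob(\cE_m\,|\,\cF_{n_m})\geq q$ by Lemma~\ref{lem_walk}.

There are at least $m/3$ integers in $[m/2,m)$. By Azuma's inequality, the statement
\begin{equation} \label{eq_successes}
\#\{k\in[m/2,m):\cE_k\text{ occurs}\}\geq qm/4\qquad\text{for all }m\geq2m_0
\end{equation}
fails with probability at most $\sum_{m\geq2m_0}\exp(-q^2m/288)\leq\delta/2$. So \eqref{eq_p} and \eqref{eq_successes} both hold with probability at least $1-\delta$. The rest of the proof is deterministic. We suppose that these two statements hold and that $\zeta<\infty$, and we reach a contradiction by verifying \eqref{eq_conditions} at $t=\zeta$.

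\emph{Step 4: conditions (b) and (c).} Let $z'_t:=z_t-\bar z_t-p^z_t$. The function $\eps$ is non-increasing and $(1/\mu)$-Lipschitz, and $\gamma_t\leq\mu$. So for $t<\zeta$ there is $\nu_t\in[0,1]$ with
\begin{equation}
z'_{t+1}=z'_t+\gamma_t(\eps(z_t)-\eps(\bar z_t))=(1-\nu_t)z'_t-\nu_tp^z_t .
\end{equation}
Since $z'_1=0$, we get $|z'_\zeta|\leq\max_{s<\zeta}|p^z_s|$, and (c) holds at $\zeta$ by \eqref{eq_p}.

For $s<\zeta$, condition (a) gives $u_s\geq\max(u_*/4,\tau_s/(2N))\geq\tau_{s+1}/(4N)$, that is, $1/x_s\leq2N^3/\sqrt{\tau_{s+1}}$. Hence $\sum_{s<t}\gamma_s/x_s\leq4N^3\sqrt{\tau_t}$ for $t\leq\zeta$. By \eqref{eq_p}, \eqref{eq_forces} and \eqref{eq_dynamics},
\begin{equation} \label{eq_coarse}
|y_t|\leq4N^{-4}\sqrt{\tau_t}+C_1t^{1/10},\qquad x_t\leq x_*+\bigO(t^{1/4})\qquad\text{for }t\leq\zeta.
\end{equation}
If (a) holds at $\zeta$, then $4N^{-4}\sqrt{\tau_\zeta}\leq6x_\zeta/N\leq x_\zeta/2$, and $C_1\zeta^{1/10}\leq x_\zeta/2$ by \eqref{eq_x_lower}. Then (b) holds at $\zeta$ as well. So only (a) remains to be verified.

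For $t\leq\min(\zeta,n_{m_0})$ we have $\tau_t\leq11m_0$, and $|\partial_xR|\leq8x_*/u_*$ at all earlier iterates. Since $x_*$ has order $\sqrt{m_0}$,
\begin{equation} \label{eq_initial}
|x_t-x_*|\leq\frac{88m_0x_*}{u_*}+C_1n_{m_0}^{1/10}=0.088\rho x_*+\bigO(m_0^{1/5})\leq\frac{\rho x_*}{10}.
\end{equation}
In particular $u_t\geq0.9u_*\geq1800m_0$, and (a) holds at such $t$. We may therefore assume $\zeta>n_{m_0}$.

\emph{Step 5: one window.} Fix $m\geq m_0$ with $n:=n_m<\zeta$, and write $j:=J_m$. We claim that:
\begin{enumerate}
\item[(W1)] $u_t\geq U_j-0.01$ and $x_t>0$ for $n\leq t\leq\min(\zeta,n_{m+1})$;
\item[(W2)] if $n_{m+1}<\zeta$, then $J_{m+1}\geq j$;
\item[(W3)] if $n_{m+1}<\zeta$, $\theta_m\in[1,3]$ and $\cE_m$ occurs, then $J_{m+1}\geq j+1$.
\end{enumerate}
Let $n\leq t\leq\min(\zeta,n_{m+1})$, so that $\tau_t-\tau_n\leq11$. By \eqref{eq_x_lower} and \eqref{eq_coarse}, $x_s$ lies between two constant multiples of $n^{1/4}$ for $s=n$ and for $n\leq s<t$. By \eqref{eq_p}, $\|p_t-p_n\|=\bigO(n^{-2/5})$. Then \eqref{eq_forces} and \eqref{eq_dynamics} give $|x_t-x_n|=\bigO(n^{-1/4})$, so $x_t>0$ and
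\begin{equation}
u_t-u_n=2N^5x_n(x_t-x_n)+\bigO(n^{-1/2})=\sum_{s=n}^{t-1}\gamma_s\frac{x_n}{x_s}f_s+\bigO(n^{-3/20}).
\end{equation}
Here $x_n/x_s=1+\bigO(n^{-1/2})$. So for $m_0$ large,
\begin{equation} \label{eq_u}
|u_t-\tilde u_t|\leq0.01,\qquad\text{where }\ \tilde u_t:=u_n+\sum_{s=n}^{t-1}\gamma_sf_s,
\end{equation}
and each step of $\tilde u$ has size at most $8\gamma_n\leq0.01$.

For any integer $i$, if $\tilde u_s\in[U_i,U_i+0.09]$ then $|u_s-U_i|\leq0.1$, and $\tilde u$ increases by at least $0.4\gamma_s$ by Lemma~\ref{lem_ratchet}(i). This has two consequences. First, $\tilde u$ never falls below $U_j$, which proves (W1). Second, once $\tilde u$ exceeds $U_i+0.09$, it stays at or above $U_i+0.08$ for the rest of the window. In a complete window this must happen for $i=j$, since the $\gamma_s$ sum to more than $9$. With \eqref{eq_u}, this proves (W2).

Now assume the hypotheses of (W3). For $t$ in window $m$,
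\begin{equation}
v_t-v_n=N^3x_n(y_t-y_n)+N^3y_t(x_t-x_n).
\end{equation}
By \eqref{eq_forces} and \eqref{eq_dynamics}, the first term differs from $\theta_mB_t$ by at most $22/N^4+\bigO(n^{-3/20})$. By (b) and \eqref{eq_u}, the second has size at most $N^3x_t|x_t-x_n|\leq N^{-2}|u_t-u_n|\leq89/N^2$. Since $N\geq40$, we obtain $|v_t-v_n-\theta_mB_t|\leq0.1$. For $t\in I_m$, it follows that $v_t$ is within $0.4$ of $v_n+\theta_m\lambda_m$, and \eqref{eq_target} gives $(-1)^j\sin v_t\geq\cos(0.4)>0.9$.

Hence, for $t\in I_m$ with $\tilde u_t\in[U_j,U_{j+1}+0.09]$, one of the two cases of Lemma~\ref{lem_ratchet} applies, and $\tilde u$ increases by at least $0.4\gamma_t$. We have $\sum_{t\in I_m}\gamma_t\geq8.9$ and $0.4\cdot8.9>\pi+0.09$. So $\tilde u$ exceeds $U_{j+1}+0.09$ by iteration $n_{m+1}$, and then stays at or above $U_{j+1}+0.08$. This proves (W3).

\emph{Step 6: condition (a).} We claim that
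\begin{equation} \label{eq_pace}
u_{n_m}\geq10m/N\qquad\text{for all $m\geq m_0$ with $n_m<\zeta$.}
\end{equation}
Suppose that $m$ is the first index violating this. By (W2), $u_{n_k}\leq u_{n_m}+\pi$ for $m_0\leq k\leq m$. Taking $k=m_0$ and using $u_{n_{m_0}}\geq1800m_0$ shows that $m\geq2m_0$. For every $k\in[m/2,m)$ we then have
\begin{equation}
\frac{10k}N\leq u_{n_k}\leq\frac{10m}N+\pi\leq\frac{30k}N,
\end{equation}
and so $\theta_k\in[\sqrt2,\sqrt6]\subset[1,3]$. By \eqref{eq_successes}, (W2) and (W3), we get $J_m\geq qm/4$. Thus $u_{n_m}\geq\pi qm/4>10m/N$, by the choice $N=40/q$. This contradiction proves \eqref{eq_pace}.

Finally, take $m\geq m_0$ with $n_m<\zeta\leq n_{m+1}$. By (W1) and \eqref{eq_pace},
\begin{equation}
u_\zeta\geq\frac{10m}N-4\geq\frac{10m+11}{2N}\geq\frac{\tau_\zeta}{2N}.
\end{equation}
By (W1), (W2) and \eqref{eq_initial}, we also have $x_\zeta>0$ and $u_\zeta\geq(1-\rho/10)^2u_*-4\geq(1-\rho)^2u_*$. So (a) holds at $\zeta$, and by Step 4 so do (b) and (c). This contradicts the definition of $\zeta$.
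\end{proof}

\begin{remark}
For SGD with $\beta=0$ and $\eta\leq1/L$, condition \eqref{eq_budget} is sharp up to the value of $c_0$. Indeed, if \eqref{eq_main} holds for all large $T$ with probability at least $1/2$, then $\E[\|\grad F(w_t)\|^2]\geq r_t/2$ for large $t$, and \eqref{eq_descent} gives $\sum_{t\leq T}r_t/\sqrt t\leq2La\sigma^2\log T+\bigO(1)$.
\end{remark}

\subsection{Necessity of the Logarithm}
By \eqref{eq_descent}, no fixed problem can hold SGD to the rate $\log T/\sqrt T$ at every horizon, since the left-hand side would grow like $\log^2T$. However, one problem can do so along any sufficiently sparse sequence of horizons.

\begin{corollary} \label{cor_log}
Fix any version of Algorithm~\ref{alg_main} and its inputs, and put $c_1:=c_0La\sigma^2/6$. Let $\delta\in(0,1)$, and let $T_1\geq8$ and $T_{j+1}\geq T_j^2$ be integers. Then there is a two-point problem on which, with probability at least $1-\delta$,
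\begin{equation} \label{eq_log}
\min_{t\leq T_j}\|\grad F(w_t)\|^2\geq c_1\frac{\log T_j}{\sqrt{T_j}}\qquad\text{for all }j\geq j_*,
\end{equation}
where $j_*$ is deterministic. Moreover, with the supremum taken over two-point problems,
\begin{equation} \label{eq_minimax}
\liminf_{T\to\infty}\ \frac{\sqrt T}{\log T}\ \sup\ \E\Big[\min_{t\leq T}\|\grad F(w_t)\|^2\Big]\geq c_1 .
\end{equation}
\end{corollary}
\begin{proof}
Let $T_0:=0$ and $r_t:=c_1\log T_j/\sqrt{T_j}$ for $T_{j-1}<t\leq T_j$. The function $\log s/\sqrt s$ decreases for $s\geq8$, so $r_t$ is non-increasing. For $j\geq2$ and $T_{j-1}<T\leq T_j$,
\begin{equation}
\sum_{t\leq T}\frac{r_t}{\sqrt t}\leq2c_1\sum_{i=1}^{j-1}\log T_i+2c_1\sqrt T\,\frac{\log T_j}{\sqrt{T_j}}\leq4c_1\log T+2c_1\log T .
\end{equation}
So \eqref{eq_budget} holds, and Theorem~\ref{thm_main} gives \eqref{eq_log}. If \eqref{eq_minimax} failed, then for some $\delta>0$ the expression under the $\liminf$ would be less than $(1-\delta)c_1$ for infinitely many $T$. Choosing the $T_j$ among these contradicts \eqref{eq_log}.
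\end{proof}

This matches the upper bounds in Section~\ref{sec_existing}. The result extends to any $d>3$ by adding coordinates with zero gradient and no noise.

\begin{remark}
Corollary~\ref{cor_log} also covers AMSGrad \cite{reddi} with learning rates $\eta/\sqrt t$ and constant momentum, if its running maximum is initialized at a positive value $\hat b$. When $4\sigma^2\leq\hat b$, this maximum never changes on a two-point problem, and the method is SGD with momentum.
\end{remark}

\section{Convergence Rates for General Learning Rates} \label{sec_rates}
We now ask whether a different predetermined learning rate sequence avoids the logarithm. In this section the dimension is unrestricted and the problem may depend on $T$.

Fix a sequence $\alpha_t>0$ and run $w_{t+1}=w_t-\alpha_tg_t$. Let $\cR_T$ be the supremum of $\min_{t\leq T}\E[\|\grad F(w_t)\|^2]$ over all problems satisfying Assumptions~\ref{ass_smooth} and \ref{ass_noise}. For $M>0$, define $W_0(M):=1$ and
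\begin{equation}
W_t(M):=\prod_{s=1}^t\frac1{1+MA\alpha_s^2},\qquad
\Gamma_T(M):=\min_{1\leq k\leq T}\frac{2\Delta+M\sigma^2\sum_{t\leq k}W_t(M)\alpha_t^2}{\sum_{t\leq k}W_t(M)\alpha_t}.
\end{equation}
The upper bound below is the weighting argument of \cite{khaled,roberts}. The lower bound uses one new coordinate per iteration, as in \cite{drori}, and lets the noise grow with the loss so that the same weights appear.

\begin{theorem} \label{thm_general}
For every sequence $\alpha_t>0$ and every $T$, we have $\cR_T\geq\frac14\min(L\Delta,\Gamma_T(L/4))$. If $\alpha_t\leq1/L$ for all $t$, then also $\cR_T\leq\Gamma_T(L)$.
\end{theorem}
\begin{proof}
For the upper bound, smoothness and Assumption~\ref{ass_noise} show that $\Delta_t:=\E[F(w_t)-\Flow]$ satisfies
\begin{equation}
\frac{\alpha_t}2\E[\|\grad F(w_t)\|^2]\leq(1+LA\alpha_t^2)\Delta_t-\Delta_{t+1}+\frac{L\sigma^2\alpha_t^2}2 .
\end{equation}
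Multiply by $W_t(L)$ and sum over $t\leq k$. The terms in $\Delta_t$ telescope, which gives the claim.

For the lower bound, let $\eps>0$ satisfy $\eps^2=\frac14\min(L\Delta,\Gamma_T(L/4))$, and define
\begin{equation}
V_1:=\Delta,\qquad V_{t+1}:=V_t-\alpha_t\eps^2+\frac L8\alpha_t^2(\sigma^2+2AV_t).
\end{equation}
Telescoping with $W_t:=W_t(L/4)$ gives, for $k\leq T$,
\begin{equation}
W_kV_{k+1}=\Delta+\frac{L\sigma^2}8\sum_{t\leq k}W_t\alpha_t^2-\eps^2\sum_{t\leq k}W_t\alpha_t\geq\frac\Delta2 .
\end{equation}
So $V_t\geq\Delta/2$ for $t\leq T$. Put $\sigma_t:=(\sigma^2+2AV_t)^{1/2}$. For $w=(z,y_1,\ldots,y_T)\in\R^{T+1}$, define
\begin{align}
H(w)&:=\Delta+\frac{\eps^2}{2L}-\eps z+\frac L2\sum_{t=1}^T\int_0^{|y_t|}\max\big(0,\min(s,\alpha_t\sigma_t-s)\big)\,ds,\\
F(w)&:=\min_{w'}\Big\{\max(H(w'),0)+\frac L2\|w'-w\|^2\Big\}. \label{eq_envelope}
\end{align}
The gradient of $H$ is $(L/2)$-Lipschitz, so $\max(H,0)+\frac L2\|\cdot\|^2$ is $(L/2)$-strongly convex. Its conjugate evaluated at $Lw$ equals $\frac L2\|w\|^2-F(w)$, which is therefore convex with $2L$-Lipschitz gradient. Hence $\grad F$ is $L$-Lipschitz. Also $\Flow=0$, since $0\leq F\leq\max(H,0)$.

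For $t\leq T$, let $P_t$ be the set of points with $z=\eps\sum_{s<t}\alpha_s$, with $|y_s|=\alpha_s\sigma_s$ for $s<t$, and with $y_s=0$ for $s\geq t$. These sets are disjoint. Let $e_z$ be the unit vector in the $z$ direction. For $w\in P_t$, the point $w'=w+(\eps/L)e_z$ has $H(w')=V_t-\eps^2/(2L)>0$ and $\grad H(w')=-\eps e_z$. So $w'$ solves the strongly convex problem \eqref{eq_envelope}, and we get $F(w)=V_t$ and $\grad F(w)=L(w-w')=-\eps e_z$.

At points of $P_t$, let the noise be $\pm\sigma_t$ in the coordinate $y_t$, with a uniform sign, and let there be no noise elsewhere. With $w_1=0$, Assumptions~\ref{ass_smooth} and \ref{ass_noise} hold. By induction $w_t\in P_t$, and so $\|\grad F(w_t)\|^2=\eps^2$ for all $t\leq T$.
\end{proof}

\begin{corollary} \label{cor_frontier}
Let $\ell:\mathbb N\to[1,\infty)$ be non-decreasing. There is a sequence $\alpha_t>0$ with $\cR_T=\bigO(\ell(T)/\sqrt T)$ if and only if
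\begin{equation} \label{eq_frontier}
\sum_{j=0}^\infty\frac1{\ell(2^j)^2}<\infty .
\end{equation}
\end{corollary}
\begin{proof}
If \eqref{eq_frontier} holds, take $\alpha_t=1/(L\sqrt t\,\ell(t))$. Then $\sum_t\alpha_t^2<\infty$ by the condensation test, so the weights $W_t(L)$ are bounded away from zero. Since $\sum_{t\leq T}\alpha_t\geq T\alpha_T$, we get $\Gamma_T(L)=\bigO(\ell(T)/\sqrt T)$.

For the converse we may assume $A=0$, as this only shrinks the problem class. Let $Q_t:=1+\sum_{s\leq t}\alpha_s^2$ and $\tilde\alpha_t:=\alpha_t/Q_t$. Then $\sum_t\tilde\alpha_t^2\leq\sum_t(1/Q_{t-1}-1/Q_t)\leq1$. For $k\leq T$ we have $Q_k^{-1}\sum_{t\leq k}\alpha_t\leq\sum_{t\leq T}\tilde\alpha_t$. So Theorem~\ref{thm_general} gives $\cR_T\geq c/(1+\sum_{t\leq T}\tilde\alpha_t)$ for some $c>0$. If $\cR_T=\bigO(\ell(T)/\sqrt T)$, then by the Cauchy--Schwarz inequality there is $C$ such that
\begin{equation}
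\frac1{\ell(T)^2}\leq\frac CT\bigg(1+\Big(\sum_{t\leq T}\tilde\alpha_t\Big)^2\bigg)\leq\frac CT+\frac{2C}{\sqrt T}\sum_{t\leq T}\sqrt t\,\tilde\alpha_t^2 .
\end{equation}
Summing over $T=2^j$ and using $\sum_{j:\,2^j\geq t}2^{-j/2}\leq4/\sqrt t$ proves \eqref{eq_frontier}.
\end{proof}

For example, no predetermined sequence achieves $\bigO(\sqrt{\log T/T})$, while $\bigO(\sqrt{\log T/T}\,\log\log T)$ is achievable. This characterization does not depend on $A$. The performance of the standard choice $\eta/\sqrt t$ does.

\begin{corollary}
Let $A>0$ and $\alpha_t=\eta/\sqrt t$. If $LA\eta^2<2$, then $\cR_T=\Omega(T^{-1/2+LA\eta^2/4})$. If $LA\eta^2>2$, then $\cR_T$ is bounded away from zero.
\end{corollary}
\begin{proof}
We have $W_t(L/4)=\bigO(t^{-LA\eta^2/4})$. So $\sum_{t\leq T}W_t(L/4)\alpha_t$ is $\bigO(T^{1/2-LA\eta^2/4})$ in the first case and bounded in the second. Now apply Theorem~\ref{thm_general}, bounding the numerator of $\Gamma_T(L/4)$ below by $2\Delta$.
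\end{proof}

\section{Conclusion} \label{sec_conclusion}
The logarithm in the nonconvex convergence rates of SGD and AdaGrad reflects the actual behavior of these methods. On a fixed smooth problem in three dimensions, additive two-point noise can raise the loss at the order allowed by the standard analysis, and the height gained can be used to keep the gradient large. In unrestricted dimension, other predetermined learning rates reduce the logarithmic factor for SGD but cannot remove it.

Several questions remain. We have not tried to optimize the constant $c_0$, which is very small. Our construction uses three dimensions and noise in a single direction, and we do not know whether Theorem~\ref{thm_main} holds in lower dimensions or with isotropic noise. It would also be interesting to prove the necessity part of Corollary~\ref{cor_frontier} in a fixed dimension.

\end{document}
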